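# Sharp Noise Thresholds for Dual Quaternion Based Rigid-Body Tracking Control with a Logarithmic Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amount of white noise tolerated by the dual quaternion tracking controller of Zinage, Ram, Akella and Bakolas is determined exactly for references with periodic angular velocity, a class that includes generic torque-free tumbling. Let the force noise have a positive definite, constant or periodic intensity $\Sigma$ in the desired frame, and let the torque noise have bounded intensity. For each $r>0$, the $r$-th moment of the tracking error stays bounded if and only if $4k_pk_d>G_r$, where $G_r$ is given by an eigenvalue problem on the sphere. A corresponding threshold $G_0$ governs boundedness in probability. A convexity argument shows that $G_r\le(r+3)\lambda$ whenever $\Sigma\le\lambda I_3$, for every such reference. For constant $\Sigma$, all periodic rotations about a fixed axis have the same threshold $G_0=\operatorname{tr}\Sigma$. In contrast, a sufficiently fast spin with a small wobble about an axis $e$ brings $G_r$ arbitrarily close to $(r+3)e^\top\Sigma e$. The motion of the target can therefore destroy or restore stochastic stability at fixed gains and fixed noise.

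## I. Nomenclature

| Symbol | Meaning |
|---|---|
| B, D, I | body, desired and inertial frames |
| $\hat q,\ \hat\omega$ | dual quaternion and dual velocity of B relative to D |
| $x$ | tracking error $(\hat q-\mathbf 1,\hat\omega)$ |
| $p,\ v$ | position and velocity errors, expressed in D |
| $\Omega$ | angular velocity of D relative to I, expressed in D |
| $m,\ \bar I,\ J$ | mass, inertia and dual inertia |
| $g,\ \gamma$ | $4k_pk_d$ and $k_d/m$ |
| $[z]_\times$, $A:B$ | cross product matrix and $\operatorname{tr}(A^\top B)$ |
| $\langle\cdot\rangle$ | average over one period |
| $c,\ C$ | positive constants that may change from line to line |

## II. Introduction

A spacecraft that inspects or docks with a tumbling object must follow a moving pose while subject to random forces and torques. Dual quaternions allow one feedback law to control both position and attitude [1, 2]. The law of Zinage, Ram, Akella and Bakolas [1] differs from that of Filipe and Tsiotras [2] in that it is derived from the logarithmic potential $k_p\ln(1+\|\hat q-\mathbf 1\|^2)$. The analysis in [1] allows all positive gains and addresses robustness through local Input-to-State Stability.

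The restoring force of this potential decays as the inverse of the distance. An arbitrarily small constant disturbance therefore overcomes it far from the target; see [3, Remark 3.4] for a scalar example. A zero-mean disturbance is more delicate, because diffusion and a drift of order $1/|p|$ act on the same scale. This suggests the question studied here: *how much white noise can the logarithmic controller tolerate, and does the answer depend on the motion of the target?*

Cui, Jiang and Sontag [4] give sufficient conditions for noise-to-state stability of Langevin dynamics. When the gradient may vanish at infinity, their conclusion is an integral estimate. Sharp thresholds for drifts of order $1/|p|$ go back to Lamperti, and are developed in [5] for radial drift and asymptotically isotropic covariance. Khasminskii's Lyapunov criteria [6] give a trace condition for first-order diffusions. Hairer [7] finds power-law tails for two coupled oscillators and remarks on logarithmic pinning, and [8] gives general criteria for lower bounds on tails. Kinetic equations with a logarithmic potential and isotropic noise are studied in [9]. Anisotropic noise with a constant magnetic field, the analogue of a steadily spinning target, is treated in [10] for a quadratic potential.

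If the force and torque noises are both isotropic with the same intensity $\lambda$, the classical Gibbs density decays like $|p|^{-g/\lambda}$. This predicts the condition $g>(r+3)\lambda$ for a finite $r$-th moment. For anisotropic noise the Gibbs density is no longer invariant.

In this work, we obtain three results for references with periodic angular velocity.

1. We find the exact threshold for every moment, including the critical case, when the force noise intensity is positive definite and periodic in the desired frame.
2. We show that $g>(r+3)\lambda$ is sufficient for every force noise of intensity at most $\lambda I_3$, even if that intensity depends on the state. We also compute several thresholds explicitly.
3. We show that, for constant positive definite intensity, coning motions of the target approach every value between the thresholds of the quietest and the noisiest axes.

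To our knowledge, these results are new also for the underlying Langevin equation with a periodic magnetic field. The proofs use several established ideas: moment Lyapunov exponents [11], perturbed test functions [12], submartingale lower bounds [7, 8], and comparison of diffusions through convex functions [13]. The last of these was applied to tail indices of stochastic gradient models in [14].

Section III derives the noisy error dynamics. Section IV proves the threshold theorem, and Section V studies its dependence on the reference. Section VI evaluates the thresholds for two spacecraft considered in [1], and Section VII concludes.

## III. Preliminaries

### A. Tracking error dynamics

We use the dual quaternion notation of [1], with $\hat\omega_D=\hat\omega^{\rm B}_{\rm D/I}$ and $\hat a_D=\hat q^\star\dot{\hat\omega}^{\rm D}_{\rm D/I}\hat q$. The error dynamics are $\dot{\hat q}=\frac12\hat q\hat\omega$ and

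$$J\star\dot{\hat\omega}^{\rm s}=\hat f^{\rm B}-(\hat\omega+\hat\omega_D)\times\big(J\star(\hat\omega+\hat\omega_D)^{\rm s}\big)-J\star\hat a_D^{\rm s}-J\star(\hat\omega_D\times\hat\omega)^{\rm s}.$$

The control law, with $k_p,k_d>0$, is

$$\hat f^{\rm B}=-k_p\frac{\operatorname{vec}\big(\hat q^\star(\hat q^{\rm s}-\mathbf 1^{\rm s})\big)}{1+\|\hat q-\mathbf 1\|^2}-k_d\hat\omega^{\rm s}+J\star\hat a_D^{\rm s}+\hat\omega_D\times(J\star\hat\omega_D^{\rm s}).\tag{1}$$

We have discarded the scalar part of the proportional term in [1], since it represents neither a force nor a torque.

Write $\hat q=q+\frac\epsilon2qr^{\rm B}$ with $q=(\bar q,q_4)$, and let $\hat\omega=\omega+\epsilon u$ and $\hat\omega_D=\Omega^{\rm B}+\epsilon w$. Let $\mathcal R$ be the rotation matrix of $q$, and put $p=\mathcal Rr^{\rm B}$ and $v=\mathcal Ru$. Then

$$\|\hat q-\mathbf 1\|^2=2(1-q_4)+\tfrac14|p|^2,\qquad \operatorname{vec}\big(\hat q^\star(\hat q^{\rm s}-\mathbf 1^{\rm s})\big)=\tfrac12r^{\rm B}+\epsilon\bar q .$$

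The cross products in the closed-loop force equation add up to

$$m\big[\Omega^{\rm B}\times w-(\omega+\Omega^{\rm B})\times(u+w)-w\times\omega-\Omega^{\rm B}\times u\big]=-m(\omega+2\Omega^{\rm B})\times u .$$

Those in the torque equation add up to

$$N=\Omega^{\rm B}\times\bar I\Omega^{\rm B}-(\omega+\Omega^{\rm B})\times\bar I(\omega+\Omega^{\rm B})-\bar I(\Omega^{\rm B}\times\omega),$$

and $\omega\cdot N=0$. Rotating the force equation into D and adding white force and torque noise gives

$$\begin{aligned}dp&=v\,dt,& m\,dv&=(F-k_dv-2m\,\Omega\times v)\,dt+\sigma_t\,dW,\\ dq&=\tfrac12q\omega\,dt,&\bar I\,d\omega&=(\tau-k_d\omega+N)\,dt+\sigma'_t\,dW,\end{aligned}\tag{2}$$

where $W$ is a standard multidimensional Brownian motion and

$$F=-\frac{2k_p\,p}{|p|^2+a},\qquad \tau=-\frac{4k_p\,\bar q}{|p|^2+a},\qquad a=12-8q_4\in[4,20].$$

Both $F$ and $\tau$ are bounded. The translation of the reference does not appear in (2).

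**Assumption 1.** The function $\Omega(t)$ is $C^1$ and $T_0$-periodic. The matrices $\sigma_t$ and $\sigma_t'$ are bounded and progressively measurable. There is a deterministic, continuous, $T_0$-periodic, positive definite matrix $\Sigma(t)$ such that

$$\Sigma_t:=\sigma_t\sigma_t^\top\le\Sigma(t).$$

The force and torque noises may be correlated. Noise fixed in the body frame corresponds to $\sigma_t=\mathcal R\sigma^{\rm B}$. By Euler's equations, every torque-free target has periodic $\Omega$ unless it moves on a separatrix.

All statements concern an arbitrary solution of (2) with a deterministic initial state. We write $\mathcal Lf$ for the drift of $f$ in Itô's formula.

**Remark 1.** No stability theorem of [1] is used below. The noise-free system has a second equilibrium at $(\hat q,\hat\omega)=(-\mathbf 1,\mathbf 0)$, so the exponential estimate stated there cannot hold on balls containing this point. This does not affect our analysis.

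**Lemma 1.** *For every $n\geq1$, $\sup_t\mathbb E(|v_t|^n+|\omega_t|^n)<\infty$.*

*Proof.* Let $\mathcal E=m|v|^2+\omega^\top\bar I\omega$. The gyroscopic terms do no work, and $F$ and $\tau$ are bounded. Hence $\mathcal L\mathcal E\le C-c\mathcal E$, and the quadratic variation of $\mathcal E$ grows at a rate of at most $C\mathcal E$. It follows that $\mathcal L\mathcal E^n\le C_n-c_n\mathcal E^n$ for each integer $n\ge1$. Apply Itô's formula to $e^{c_nt}\mathcal E^n$, localize, and use Fatou's lemma. ∎

### B. Mobility matrix

Let $A(t)=\gamma I_3+2[\Omega(t)]_\times$, and let $\Phi(t',t)$ be the transition matrix of $\dot v=-Av$. It equals $e^{-\gamma(t'-t)}$ times a rotation. Define

$$M(t)=\gamma\int_t^\infty\Phi(t',t)\,dt',\qquad y=p+\gamma^{-1}M(t)v .$$

The matrix $M$ is periodic and $\|M\|\le1$. The point $y$ is where the position error would come to rest if the restoring force and the noise were switched off. Put

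$$\bar M=\langle M\rangle,\qquad S=\langle MM^\top\rangle,\qquad\Gamma=\langle M\Sigma(\cdot) M^\top\rangle .$$

**Lemma 2.** *We have*

$$dy=k_d^{-1}M(t)\,(F\,dt+\sigma_t\,dW).\tag{3}$$

*Moreover, $S=\frac12(\bar M+\bar M^\top)$, and both $S$ and $\Gamma$ are positive definite.*

*Proof.* Differentiation gives $\dot M=-\gamma I_3+MA$, which together with (2) yields (3). It also gives

$$\tfrac{d}{dt}(MM^\top)=-\gamma(M+M^\top)+2\gamma MM^\top,$$

and averaging proves the formula for $S$. If $z^\top Sz=0$, then $z^\top M\equiv0$, so $0=z^\top\dot M=-\gamma z^\top$. Thus $S>0$, and $\Gamma\ge cS>0$. ∎

## IV. Stochastic Stability Analysis

We first construct the threshold, then remove the time dependence from the drift, and finally prove the first main result.

**Definition 1.** For $r>0$, the tracking error is *bounded of order $r$* if $\sup_t\mathbb E\|x(t)\|^r<\infty$. It is *bounded of order $0$* if $\sup_t\mathbb P(\|x(t)\|>L)\to0$ as $L\to\infty$.

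### A. The threshold

Consider the operator

$$\mathcal A_gf=|y|^2\,\Gamma:\nabla^2f-g\,\bar My\cdot\nabla f .$$

**Lemma 3.** *Fix $\bar M$ as above and let $r\ge0$. For each symmetric $\Gamma>0$ there is a unique number $G_r=G_r(\Gamma)>0$ for which $\mathcal A_{G_r}\phi=0$ has a positive smooth solution on $\mathbb R^3\setminus\{0\}$ that is homogeneous of degree $r+2$. Furthermore:*

*(i) $\phi$ can be taken convex, and $\bar My\cdot\nabla\phi>0$;*

*(ii) $G_r(\lambda\Gamma)=\lambda G_r(\Gamma)$ for $\lambda>0$, and $\Gamma\le\Gamma'$ implies $G_r(\Gamma)\le G_r(\Gamma')$;*

*(iii) $G_r(S)=r+3$.*

*Proof.* Put $s=r+2$. On functions homogeneous of degree $s$, $\mathcal A_g$ acts as a second-order elliptic operator with smooth coefficients on the unit sphere. We use the standard principal eigenvalue theory for such operators, as in [11]. There is a real eigenvalue $\Lambda(g)$ with a positive smooth eigenfunction $\phi_g$ and a positive adjoint eigenfunction. In addition, $e^{-\Lambda(g)t}e^{t\mathcal A_g}|y|^s$ converges to a positive multiple of $\phi_g$ as $t\to\infty$. Integration against the adjoint eigenfunction gives

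$$\min\frac{\mathcal A_gf}{f}\le\Lambda(g)\le\max\frac{\mathcal A_gf}{f}\tag{4}$$

for every positive smooth $f$ that is homogeneous of degree $s$.

Taking $f=\phi_{g'}$ in (4) shows that $\Lambda$ is continuous at $g'$. Taking $f=|y|^s$ shows that $\Lambda(0)>0$, and that $\Lambda(g)<0$ for large $g$ because $\bar My\cdot y=y^\top Sy>0$. Hence $\Lambda(G)=0$ for some $G>0$. Let $\phi=\phi_G$.

To prove convexity, let $\mathbf W$ be a $3\times3$ matrix of independent Brownian motions, and consider the linear equation

$$dZ=-G\bar MZ\,dt+\sqrt2\,\Gamma^{1/2}\,d\mathbf W\,Z,\qquad Z_0=I_3 .$$

For $y\ne0$, the process $Z_ty$ never vanishes and has generator $\mathcal A_G$. Therefore $e^{t\mathcal A_G}|y|^s=\mathbb E|Z_ty|^s$. This function is convex in $y$, and so is its limit, which is a positive multiple of $\phi$.

The Hessian of $\phi$ is nonzero, since $y^\top\nabla^2\phi\,y=s(s-1)\phi$. Thus $\Gamma:\nabla^2\phi>0$, and the equation gives $\bar My\cdot\nabla\phi>0$. This proves (i). For every $g$,

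$$\mathcal A_g\phi=(G-g)\,\bar My\cdot\nabla\phi .\tag{5}$$

By (4), $\Lambda(g)$ has the sign of $G-g$. A positive homogeneous solution of $\mathcal A_gf=0$ forces $\Lambda(g)=0$, so $G$ is unique.

The scaling in (ii) is immediate. If $\Gamma\le\Gamma'$ and $(G',\phi')$ corresponds to $\Gamma'$, convexity of $\phi'$ gives $\mathcal A_{G'}\phi'\le0$ for the operator built from $\Gamma$. Hence $\Lambda(G')\le0$, and $G'\ge G$.

For (iii), take $\Gamma=S$ and $g=s+1$. Since $S$ is the symmetric part of $\bar M$,

$$\nabla\cdot\big(|y|^{-g}\bar M^\top\nabla\phi_g\big)=|y|^{-g-2}\mathcal A_g\phi_g=\Lambda(g)\,|y|^{-g-2}\phi_g .$$

The vector field on the left is homogeneous of degree $-2$, so it has the same flux through every sphere centered at the origin. Integration over an annulus gives $\Lambda(s+1)=0$. ∎

### B. Averaging

**Lemma 4.** *Let $f$ be smooth on $|y|\ge1$, with $|\nabla^jf|\le C_j|y|^{s-j}$ for all $j\ge0$. There is a function $h(t,y)$, periodic and $C^1$ in $t$, with $|\nabla^jh|\le C'_j|y|^{s-2-j}$, such that for $|y|\ge1$*

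$$2k_d^2\,\mathcal L(f+h)=\frac{\mathcal A_gf}{|y|^2}+M(\Sigma_t-\Sigma(t))M^\top:\nabla^2f+O\big((1+|v|^2)|y|^{s-3}\big).\tag{6}$$

*Proof.* For $|y|\ge1$,

$$\Big|F+\frac{2k_p\,y}{|y|^2}\Big|\le C\,\frac{1+|v|^2}{|y|^2}.\tag{7}$$

If $|v|\le\gamma|y|/2$, this follows from $|p-y|\le|v|/\gamma$, the bound $a\le20$ and the mean value theorem. Otherwise it holds because the left side is bounded. Now put

$$B(t,y)=M\Sigma(t)M^\top:\nabla^2f-g|y|^{-2}My\cdot\nabla f,\qquad h=-\frac1{2k_d^2}\int_0^t\big(B-\langle B\rangle\big)\,dt' .$$

Then $\langle B\rangle=|y|^{-2}\mathcal A_gf$. By (3) and (7), $2k_d^2\mathcal Lf$ equals $B$ plus the last two terms of (6). Since $y$ has bounded drift and diffusion, $\mathcal Lh=\partial_th+O(|y|^{s-3})$. Adding the two expressions proves (6). ∎

### C. Exact threshold result

**Theorem 1 (Main result 1: exact threshold).** *Let Assumption 1 hold, let $r\ge0$, and let $G_r=G_r(\Gamma)$.*

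*(a) If $4k_pk_d>G_r$, the tracking error is bounded of order $r$.*

*(b) If $\Sigma_t=\Sigma(t)$ and $4k_pk_d\le G_r$, it is not bounded of order $r$, for any initial state. More precisely, as $T\to\infty$,*

$$\frac1T\int_0^T\mathbb E\|x\|^r\,dt\to\infty\quad(r>0),\qquad\frac1T\int_0^T\mathbb P(\|x\|\le L)\,dt\to0\ \text{ for every }L\quad(r=0).$$

The number $G_r$ depends only on $r$, $\gamma$, $\Omega(\cdot)$ and $\Sigma(\cdot)$. The inertia, the torque noise and the translation of the reference play no role.

*Proof of (a).* Let $\phi$ be as in Lemma 3. By (5), $\mathcal A_g\phi\le-c\phi$. For any $\alpha$,

$$\mathcal A_g\phi^\alpha=\alpha\phi^{\alpha-1}\mathcal A_g\phi+\alpha(\alpha-1)\phi^{\alpha-2}|y|^2\,\nabla\phi^\top\Gamma\nabla\phi .\tag{8}$$

Choose $\alpha>1$ close to $1$. Then $f=\phi^\alpha$ is convex, homogeneous of degree $s=\alpha(r+2)>r+2$, and satisfies $\mathcal A_gf\le-c|y|^s$. By convexity, the middle term of (6) is nonpositive.

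Multiply $f+h$ by a smooth cutoff that vanishes for $|y|\le1$ and equals one for $|y|\ge2$, and add a large constant. This gives a function $V(t,y)\ge1$, comparable to $(1+|y|)^s$, with

$$\mathcal LV\le-c(1+|y|)^{s-2}+C(1+|v|^2)(1+|y|)^{s-3}.$$

Put $\kappa=2/s$. Considering separately the cases in which $1+|v|^2$ is smaller or larger than a small multiple of $1+|y|$, we obtain

$$\mathcal LV\le-c_0V^{1-\kappa}+\Xi_t,\qquad\Xi_t=C(1+|v_t|^2)^{s-1}.\tag{9}$$

By Lemma 1, $\sup_t\mathbb E\,\Xi_t<\infty$.

It remains to turn (9) into a bound that is uniform in time. Fix $r'\in(r,s-2)$ and put $\mu=(s-r')/2>1$. For $\theta\ge1$, define $U(\theta,V)=V(\theta+V^\kappa)^{-\mu}$. Then

$$\partial_VU=(\theta+V^\kappa)^{-\mu}\Big(1-\mu\kappa\frac{V^\kappa}{\theta+V^\kappa}\Big),\qquad\mu\kappa=1-\frac{r'}s .$$

Both factors are positive and decreasing in $V$, so $U$ is concave in $V$. Also,

$$\frac{r'}s(\theta+V^\kappa)^{-\mu}\le\partial_VU\le\theta^{-\mu},\qquad-\partial_\theta U\le\mu V^{1-\kappa}(\theta+V^\kappa)^{-\mu}.$$

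Fix $T$ and take $\theta=1+\varepsilon(T-t)$ with $\varepsilon=c_0r'/(s\mu)$. These bounds and (9) give $\mathcal LU\le\theta^{-\mu}\Xi_t$ on $[0,T]$. Localization and Fatou's lemma yield

$$2^{-\mu}\,\mathbb EV_T^{r'/s}\le\mathbb E\,U(1,V_T)\le V_0+\frac{\sup_t\mathbb E\,\Xi_t}{\varepsilon(\mu-1)} .$$

The right side is independent of $T$, so $\sup_t\mathbb E|y_t|^{r'}<\infty$. Since $\|x\|\le C(1+|y|+|v|+|\omega|)$ and $r'>r$, Lemma 1 completes the proof. ∎

*Proof of (b).* Now let $s=r+2$. By (5), $\mathcal A_g\phi\ge0$.

*Step 1: a function with nonnegative drift.* Put $f=\phi-\phi^{1-1/(2s)}$. By (8) and the inequality $|y||\nabla\phi|\ge s\phi$, we have $\mathcal A_gf\ge c|y|^{s-1/2}$ for large $|y|$. This includes the critical case $g=G_r$.

From (2), $\mathcal L|v|^2\le C-\gamma|v|^2$. Since $y$ has bounded drift and diffusion, the product rule gives

$$\mathcal L\big(|v|^2|y|^{s-3}\big)\le\big(C-\tfrac\gamma2|v|^2\big)|y|^{s-3}$$

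for large $|y|$. Let $h$ be the function of Lemma 4 for this $f$, and put

$$\Psi=f+h-K|v|^2|y|^{s-3}.$$

For large $K$, the last term absorbs the velocity dependence of the error in (6). Hence there is $\rho\ge1$ such that

$$\mathcal L\Psi\ge c|y|^{s-5/2}\qquad\text{for }|y|\ge\rho\text{ and all }v .$$

Let $c_\rho\ge0$ be an upper bound for $\Psi$ on $\rho\le|y|\le\rho+1$. Choose a smooth convex $\chi$ that vanishes on $(-\infty,0]$ and has $\chi'=1$ on $[1,\infty)$. Define $\Theta=\chi(\Psi-c_\rho)$ for $|y|\ge\rho$, and $\Theta=0$ otherwise. Then $\Theta$ is $C^1$ in $t$ and $C^2$ in $(y,v)$, and

$$0\le\Theta\le C|y|^s,\qquad\mathcal L\Theta\ge0 .$$

On the support of $\Theta$ we have $|v|^2\le C|y|^3$, and hence $|\nabla_y\Theta|+|\nabla_v\Theta|\le C|y|^{s-1}$. For each $\ell\ge\rho$, there is $c_1>0$ such that $\mathcal L\Theta\ge c_1$ on

$$\mathcal G=\{\rho\le|y|\le3\ell,\ \Psi\ge c_\rho+1\}.$$

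*Step 2: the noise reaches $\mathcal G$.* For a condition $H$ on the time and state, write

$$\pi_T(H)=\frac1T\int_0^T\mathbb P(H\text{ holds at time }t)\,dt .$$

Fix $L$ and let $H_L=\{|y|+|v|\le L\}$. Define

$$\xi=\frac1{k_d}\int_t^{t+T_0}M\sigma\,dW,\qquad\zeta=\frac1m\int_t^{t+T_0}\Phi(t+T_0,t')\,\sigma\,dW .$$

Because $F$ is bounded, $|y_{t+T_0}-\xi|+|v_{t+T_0}-\zeta|\le L+C$ whenever $H_L$ holds at time $t$.

The quadratic variation of $\int\sigma\,dW$ is deterministic, so $(\xi,\zeta)$ is a centered Gaussian vector independent of the past. Its covariance is bounded uniformly in $t$, and $\xi$ has the fixed nonsingular covariance $T_0\Gamma/k_d^2$. Conditioning $\zeta$ on $\xi$ shows that, for a suitable $C$ and every $\ell\ge1$, the event

$$\{\ell\le|\xi|\le2\ell,\ |\zeta|\le C\ell\}$$

has probability at least some $c_2=c_2(\ell)>0$, uniformly in $t$.

Take $\ell$ large, depending on $L$. If $H_L$ holds at time $t$ and this event occurs, then at time $t+T_0$ we have $\rho\le\ell/2\le|y|\le3\ell$ and $\Psi\ge c\ell^s-C\ell^{s-1/2}\ge c_\rho+1$. Consequently,

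$$\pi_T(\mathcal G)\ge c_2\,\pi_T(H_L)-T_0/T .\tag{10}$$

*Step 3: a lower bound on each shell.* For $R\ge3\ell$, let $\eta_R=\eta(|y|/R)$. Here $\eta$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$. On the shell $R<|y|<2R$, we have $|F|\le C/R$ unless $|v|>\gamma R/2$. The product rule and the bounds of Step 1 therefore give

$$\mathcal L(\eta_R\Theta)\ge c_1\mathbb 1_{\mathcal G}-CR^{s-2}\,\mathbb 1_{\{R<|y|<2R\}}-CR^{s-1}\,\mathbb 1_{\{|v|>\gamma R/2\}} .$$

The function $\eta_R\Theta$ has compact support in $(y,v)$ and is at most $CR^s$. By Lemma 1, $\mathbb P(|v_t|>\gamma R/2)\le CR^{-s}$. Taking expectations and averaging in time gives

$$c_1\pi_T(\mathcal G)\le CR^r\,\pi_T(R<|y|<2R)+\frac CR+\frac{CR^s}T .$$

Sum this over $R=3\ell\cdot2^j$ for $0\le j<n$. The shells are disjoint, so (10) yields

$$c\,n\,\pi_T(H_L)\le1+\frac1T\int_0^T\mathbb E|y|^r\,dt+\frac{C_n}T,\tag{11}$$

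where $c>0$ depends on $L$ but not on $n$ or $T$.

If $r=0$, the time average in (11) equals one. Letting $T\to\infty$ and then $n\to\infty$ gives $\pi_T(H_L)\to0$.

If $r>0$, suppose that this time average stays bounded along a sequence $T\to\infty$. By Markov's inequality and Lemma 1, there is $L$ with $\pi_T(H_L)\ge\frac12$ along the sequence. This contradicts (11) for large $n$.

Both claims now follow from $|y|+|v|\le C\|x\|$. ∎

## V. Dependence on the Reference Trajectory

### A. Reference-independent conditions

**Theorem 2 (Main result 2: explicit thresholds).** *Let Assumption 1 hold.*

*(a) If $0<\lambda_-I_3\le\Sigma(t)\le\lambda_+I_3$, then for every $r\ge0$*

$$(r+3)\lambda_-\le G_r\le(r+3)\lambda_+ .$$

*In particular, if $\Sigma_t\le\lambda I_3$ and $4k_pk_d>(r+3)\lambda$, the error is bounded of order $r$ for every periodic $\Omega$. If $\Sigma_t=\lambda I_3$, this condition is also necessary.*

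*(b) We have $G_0=\operatorname{tr}(Q\Gamma)$, where $Q\bar M+\bar M^\top Q=2I_3$. If $\Sigma$ is constant and $\Omega(t)$ stays parallel to a fixed axis, then $G_0=\operatorname{tr}\Sigma$.*

*(c) If $\Omega=0$ and $\Sigma$ is constant with eigenvalues $\lambda_1,\lambda_2,\lambda_3$, the mean-square threshold $G_2$ is the largest root of*

$$\sum_{i=1}^3\frac{\lambda_i}{2G-\operatorname{tr}\Sigma-4\lambda_i}=1 .$$

*Proof.* (a) We have $\lambda_-S\le\Gamma\le\lambda_+S$, so Lemma 3(ii) and (iii) give the bounds. The remaining statements follow from Theorem 1 with $\Sigma(t)=\lambda I_3$.

(b) Since $S>0$, the matrix $-\bar M$ is Hurwitz, so $Q$ exists and is positive definite. Direct calculation gives

$$\mathcal A_g(y^\top Qy)=2\big(\operatorname{tr}(Q\Gamma)-g\big)|y|^2,$$

and the uniqueness in Lemma 3 identifies $G_0$.

If $\Omega(t)$ is parallel to $e$, then $M(t)$, $M(t)^\top$ and $S$ lie in the commutative algebra generated by $I_3$ and $[e]_\times$. Thus $Q=S^{-1}$ and $\langle M^\top QM\rangle=S^{-1}\langle MM^\top\rangle=I_3$. This gives $G_0=\operatorname{tr}\Sigma$.

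(c) Here $M=I_3$ and $\Gamma=\Sigma$. Work in principal axes, let $G$ be the largest root, and put $a_i=(2G-\operatorname{tr}\Sigma-4\lambda_i)^{-1}$. These numbers are positive and satisfy $\sum_j\lambda_ja_j=1$. For $\phi=|y|^2\sum_ia_iy_i^2$,

$$\Sigma:\nabla^2\phi=\sum_i\big(2a_i\operatorname{tr}\Sigma+8\lambda_ia_i+2\big)y_i^2=4G\sum_ia_iy_i^2 .$$

Since $y\cdot\nabla\phi=4\phi$, this says $\mathcal A_G\phi=0$. Hence $G=G_2$. ∎

### B. Coning targets

By Theorem 2(b), rotation about a fixed axis does not change $G_0$, however fast it is. This property fails when the axis moves. Let $e$ and $n_0$ be unit vectors at an angle $\vartheta$, let $E=[e]_\times$, and consider

$$\Omega(t)=b\,n(t),\qquad n(t)=e^{\nu tE}n_0,\qquad\nu\ne0 .\tag{12}$$

For large $b$, this is a torque-free motion of a nearly spherical axisymmetric target. Its ratio of axial to transverse inertia is $1+\nu/(b\cos\vartheta)$.

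**Theorem 3 (Main result 3: a wobble selects the noise along one axis).** *Fix $m$, $k_d$, $\nu\ne0$, a constant $\Sigma>0$, a unit vector $e$ and $\varepsilon>0$. For every sufficiently small $\vartheta>0$ there is $b_0$ such that, for all $b\ge b_0$, the reference (12) satisfies*

$$\Big|\frac{G_r}{r+3}-e^\top\Sigma e\Big|\le\varepsilon\qquad\text{for all }r\ge0 .$$

*Consequently, the closure of the set of values of $G_r$ over all periodic references is the interval $[(r+3)\lambda_{\min}(\Sigma),\,(r+3)\lambda_{\max}(\Sigma)]$.*

*Proof.* Put $\lambda=e^\top\Sigma e$. We may assume $\varepsilon<\lambda$. Take $\vartheta\in(0,\pi/2)$ so small that $|n^\top\Sigma n-\lambda|\le\varepsilon/2$ on the cone.

Let $\beta=2bn_0+\nu e$. In the variable $e^{-\nu tE}v$, the equation $\dot v=-Av$ has the constant coefficient matrix $-\gamma I_3-[\beta]_\times$. Therefore

$$M(t)=e^{\nu tE}M_0\,e^{-\nu tE},\qquad M_0=\gamma\int_0^\infty e^{-\gamma t}\,e^{\nu tE}\,e^{-t[\beta]_\times}\,dt .\tag{13}$$

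With $\hat\beta=\beta/|\beta|$, Rodrigues' formula reads

$$e^{-t[\beta]_\times}=\hat\beta\hat\beta^\top+\cos(|\beta|t)\,(I_3-\hat\beta\hat\beta^\top)-\sin(|\beta|t)\,[\hat\beta]_\times .$$

As $b\to\infty$, we have $\hat\beta\to n_0$ and $|\beta|\to\infty$. The oscillatory terms in (13) vanish by the Riemann–Lebesgue lemma. Hence, uniformly in $t$,

$$M(t)\to z(t)\,n(t)^\top,\qquad z(t)=\gamma(\gamma I_3-\nu E)^{-1}n(t).$$

The vectors $n(t)$ span $\mathbb R^3$, and so do the vectors $z(t)$. It follows that

$$S\to\langle zz^\top\rangle>0,\qquad\Gamma\to\langle(n^\top\Sigma n)\,zz^\top\rangle .$$

For large $b$ we thus have $(\lambda-\varepsilon)S\le\Gamma\le(\lambda+\varepsilon)S$. Lemma 3(ii) and (iii) give the estimate for all $r$ at once. The last statement follows by varying $e$ and using Theorem 2(a). ∎

**Remark 2.** A fast spin suppresses the response to forces transverse to the spin axis. The wobble then redistributes the response to the axial force over all three directions. The closed loop behaves, as far as its thresholds are concerned, as if the noise were isotropic with intensity $e^\top\Sigma e$.

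In particular, the sufficient condition $4k_pk_d>(r+3)\lambda_{\max}(\Sigma)$ cannot be lowered uniformly over periodic references, even when two of the three axes are almost free of noise.

**Remark 3.** If there is no torque noise and $q(0)=1$, $\omega(0)=0$, the attitude error remains zero. In that case Theorem 3 applies equally to noise fixed in the body frame.

## VI. Results

The following values are evaluations of the formulas above, and involve no simulation.

### A. MarCO gains

The gains $k_p=0.2$ and $k_d=0.3$ used in [1] give $g=0.24$ in SI units. Let the force noise be isotropic with intensity $\lambda$. For every periodic reference, the error is bounded in probability exactly when $\lambda<0.08\ \mathrm{N^2s}$. It is bounded in mean square exactly when $\lambda<0.048\ \mathrm{N^2s}$.

### B. Apollo parameters with a coning target

Consider (12) with constant $\Sigma$. By (13), $\bar M$ commutes with rotations about $e$, so it is normal and $Q=S^{-1}$. The matrix $\langle M^\top S^{-1}M\rangle$ has the same symmetry and has trace $3$. Theorem 2(b) therefore gives

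$$G_0=w_e\,e^\top\Sigma e+\frac{3-w_e}2\big(\operatorname{tr}\Sigma-e^\top\Sigma e\big),\qquad w_e=e^\top M_0^\top S^{-1}M_0\,e .$$

Let $\delta=2bn_0/\gamma$, with axial and transverse components $\delta_\parallel$ and $\delta_\perp$. In the limit of slow precession, $\nu\to0$,

$$M_0\to\frac{I_3-[\delta]_\times+\delta\delta^\top}{1+|\delta|^2}.$$

The axial and transverse eigenvalues of $S$ tend to $(1+\delta_\parallel^2)/(1+|\delta|^2)$ and $(1+\delta_\perp^2/2)/(1+|\delta|^2)$. Hence

$$w_e\to\frac{1+\delta_\parallel^2}{1+|\delta|^2}\cdot\frac{2+3\delta_\perp^2}{2+\delta_\perp^2}.$$

The values $m=30322.9$ kg and $k_d=100$ from [1], with $b=0.1$ rad/s and $\vartheta=10^\circ$, give $w_e\approx2.875$ in this limit.

| Intensity along $e$ | Transverse intensity | $G_0$, steady spin | $G_0$, slow coning |
|---|---|---|---|
| $\lambda$ | $\lambda/10$ | $1.2\lambda$ | $2.89\lambda$ |
| $\lambda/10$ | $\lambda$ | $2.1\lambda$ | $0.41\lambda$ |

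With $4k_pk_d=2\lambda$, the wobble destroys boundedness in probability in the first row and restores it in the second. These statements concern the infinite time horizon and do not estimate how soon the effect appears.

## VII. Conclusions

The logarithmic dual quaternion controller tolerates only a finite amount of white force noise. For periodic reference rotations and positive definite periodic intensity in the desired frame, the limit was determined exactly for every moment, including the critical case. The condition $4k_pk_d>(r+3)\lambda$ ensures boundedness of order $r$ for all such references and all force noise of intensity at most $\lambda I_3$. For constant anisotropic intensity, coning targets approach every threshold between those of the quietest and the noisiest axes.

Two cases remain open. Aperiodic reference rotations are not covered. For anisotropic body-fixed force noise combined with torque noise, we have proved the sufficient condition but have not found the exact threshold.

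## References

[1] V. Zinage, S. P. Arjun Ram, M. R. Akella and E. Bakolas, "Semi-global Exponential Stability for Dual Quaternion Based Rigid-Body Tracking Control," arXiv:2305.15573.

[2] N. Filipe and P. Tsiotras, "Rigid Body Motion Tracking Without Linear and Angular Velocity Feedback Using Dual Quaternions," *European Control Conference*, 2013.

[3] L. Cui, Z.-P. Jiang, E. D. Sontag and R. D. Braatz, "Perturbed Gradient Descent Algorithms are Small-Disturbance Input-to-State Stable," arXiv:2507.02131.

[4] L. Cui, Z.-P. Jiang and E. D. Sontag, "Small-Covariance Noise-to-State Stability of Stochastic Systems and Its Applications to Stochastic Gradient Dynamics," arXiv:2509.24277.

[5] O. Hryniv, M. V. Menshikov and A. R. Wade, "Excursions and Path Functionals for Stochastic Processes with Asymptotically Zero Drifts," arXiv:1208.0620.

[6] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

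[7] M. Hairer, "How Hot Can a Heat Bath Get?," arXiv:0810.5431.

[8] M. Brešar and A. Mijatović, "Subexponential Lower Bounds for $f$-Ergodic Markov Processes," arXiv:2403.14826.

[9] E. Bouin, J. Dolbeault and C. Schmeiser, "Diffusion with Very Weak Confinement," arXiv:1901.08323.

[10] I. Abdoli, E. Kalz, H. D. Vuijk, R. Wittmann, J.-U. Sommer, J. M. Brader and A. Sharma, "Correlations in Multithermostat Brownian Systems with Lorentz Force," arXiv:2007.03967.

[11] L. Arnold, "A Formula Connecting Sample and Moment Stability of Linear Stochastic Systems," *SIAM Journal on Applied Mathematics*, Vol. 44, 1984, pp. 793–802.

[12] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[13] B. Hajek, "Mean Stochastic Comparison of Diffusions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 68, 1985, pp. 315–329.

[14] Z. Jiao and M. Keller-Ressel, "Emergence of Heavy Tails in Homogenized Stochastic Gradient Descent," arXiv:2402.01382.
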